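# Quantile-Regret in Infinitely Many-Armed Bandits: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

When a stochastic bandit has too many arms to try, an algorithm can be measured against a top *quantile* of the arms. Roy Chaudhuri and Kalyanakrishnan (2018) showed that their algorithm QRM2, which is not told the quantile fraction $\rho$, incurs quantile-regret $o((\frac1\rho\log\frac1\rho)^{2.89}+T^{0.674})$ over $T$ pulls. Their proof, like later analyses of related algorithms, rests on a minimax regret bound for the subroutine MOSS.

We give a short proof that uses neither that bound nor any concentration inequality. If the index of just one arm stays above a threshold, a deterministic argument shows that MOSS collects nearly that threshold per pull. Since QRM2 samples many arms, each needs only a small chance of behaving in this way, and a variance calculation supplies that chance. The resulting bound is $O(\rho^{-2.887}+T^{0.6735})$, for all $\rho$ and all $T$.

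## 1 INTRODUCTION

In a stochastic multi-armed bandit, an experimenter repeatedly pulls arms whose reward distributions are unknown, hoping to collect a large total reward. With infinitely many arms and no structure among them, an optimal arm may never be found. Roy Chaudhuri and Kalyanakrishnan (2018) therefore proposed competing with the best $\rho$-fraction of the arms. Their algorithm QRM2 does so for all $\rho>0$ at once, by running MOSS (Audibert and Bubeck, 2009) on a growing random sample of arms.

Most of the work in their analysis is done by the regret theorem for MOSS, which provides more than is needed. That theorem covers instances with a single good arm, so it must show that this arm is *rarely* underestimated. A large random sample holds many good arms, and it is enough that each one *occasionally* escapes underestimation. We turn this observation into a proof from first principles.

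**Problem Definition.** A problem instance consists of a set of arms $\mathcal A$ and a sampling distribution $P_{\mathcal A}$ over it. Arm $a$ yields i.i.d. rewards in $[0,1]$ with mean $\mu_a$. For $\rho\in(0,1)$, let $\mu_\rho\in[0,1]$ be the $(1-\rho)$-th quantile of $\mu_a$ under $a\sim P_{\mathcal A}$. We use only the property

$$\Pr_{a\sim P_{\mathcal A}}\{\mu_a\ge\mu_\rho\}\ge\rho. \tag{1}$$

An algorithm that pulls $a_1,\dots,a_T$ has $\rho$-regret

$$\mathbb R_T(\rho)=T\mu_\rho-\sum_{\tau=1}^T\mathbb E[\mu_{a_\tau}]=T\mu_\rho-\mathbb E[\text{total reward of the } T \text{ pulls}]. \tag{2}$$

The two forms agree because the $\tau$-th reward has conditional mean $\mu_{a_\tau}$. We work with the second.

**Contributions.** Our target is Theorem 3.3 of Roy Chaudhuri and Kalyanakrishnan (2018), for the same algorithm and the same class of instances.

1. In Section 3.1, we prove two short lemmas about a run of MOSS. The first is deterministic. The second needs only the fact that a reward has variance at most $1/4$.

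2. In Section 3.2, we deduce the theorem, without its logarithmic factor and for every horizon. Sections 3.1 and 3.2 form the whole proof, and they invoke no result from the literature.

3. The constant in this proof is very large. In Section 3.3, which is a supplement, we replace the second lemma with Hoeffding's maximal inequality and obtain $\mathbb R_T(\rho)\le 12\rho^{-2.882}+36\,T^{0.6735}$. The same step recovers the minimax bound for MOSS and the guarantee for QRM1, the variant that is given $\rho$.

## 2 RELATED WORK

Earlier work bears on our proof in three ways.

**1. Running MOSS on sampled arms.** Roy Chaudhuri and Kalyanakrishnan (2018) distinguish cases according to whether the sample contains a top arm. If it does, they apply the regret theorem for MOSS. For the other case they introduce a threshold phase and an auxiliary lemma, which contribute a logarithm and a further power of $T$. Zhu and Nowak (2020) and Ji et al. (2026) also call on the MOSS theorem when analysing bandits with several optimal arms.

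The closest later result is due to Abraham et al. (2026). For IMOSS, a restart-free relative of QRM2 that holds about $t^\alpha$ arms at time $t$, they prove a bound of $O(\rho^{-1/\alpha}+T^{(1+\alpha)/2})$, even when only the positive part of each pull's regret is counted. The logarithm-free form of the bound is therefore theirs. They bound the time taken to discover a top arm, and separately extend the analysis of MOSS to a growing set of arms.

**2. Analyses of MOSS.** Audibert and Bubeck (2009) bound the regret on $n$ arms over $t$ pulls by $49\sqrt{nt}$. Streamlined proofs appear in Lattimore and Szepesvári (2020, Chapter 9) and Garivier et al. (2022). These proofs have two probabilistic halves. Underestimation of the best arm is controlled by a maximal inequality, peeling, and integration of a tail bound. Overestimation of the other arms is controlled by summing further tail bounds. Our Lemma 3.1 removes the second half, and Lemma 3.2 replaces the first with a much weaker statement.

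**3. Indices that stay above a threshold.** Bayati et al. (2020) analyse the greedy algorithm through the event that some good arm's empirical mean never falls below a threshold, using independence across arms. We borrow this idea. Their proof uses Lundberg's inequality for the good arms and sub-Gaussian tails for the others.

The minimum of an arm's index over time is also a familiar quantity (Lattimore and Szepesvári, 2020; Li et al., 2025). So is an arm's index at its last pull, which Wang et al. (2026), for instance, examine on a concentration event. Lemma 3.1 uses these quantities to bound the reward *actually collected*, so that true means never enter. We have not seen this done for MOSS, although it is close in spirit to Weber's (1992) prevailing-charge argument for the Gittins index. Lemma 3.2 is an elementary estimate for a random walk confined by a square-root boundary, a subject that goes back to Blackwell and Freedman (1964) and Breiman (1967).

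## 3 BOUNDING QUANTILE-REGRET

We first study one run of MOSS on a fixed set of arms, and then sum over the runs made by QRM2.

### 3.1 A single run of MOSS

Consider MOSS$(\mathcal K,t)$, a run of $t\ge 2$ pulls on a set $\mathcal K$ of $n$ arms. Put

$$m=\frac tn,\qquad b(s)=\sqrt{\frac{\max\{\ln(m/s),0\}}{s}}\quad(s>0).$$

We may imagine that the successive rewards $X_{i,1},X_{i,2},\dots$ of each arm $i$ are drawn in advance. After $s$ pulls of arm $i$, its *index* is

$$I_{i,s}=\frac{X_{i,1}+\dots+X_{i,s}}{s}+b(s),\qquad I_{i,0}=\infty.$$

MOSS always pulls an arm whose current index is largest, breaking ties arbitrarily.

Define the *floor* of arm $i$ as $W_i=\min_{0\le s<t}I_{i,s}$. It depends on that arm's reward sequence alone, and not on the choices made by MOSS. Let $Y_u$ be the total reward from the first $u$ pulls of the run.

**Lemma 3.1.** *[One high floor suffices] If $\theta\le1$ and some arm has floor at least $\theta$, then $Y_u\ge u\theta-2\sqrt{nt}$ for every $u\le t$.*

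*Proof.* An arm of index at least $\theta$ is always available, so every pull is made on an arm of index at least $\theta$. Suppose arm $i$ receives $s+1$ of the first $u$ pulls. If $s\ge1$, then at the last of these its index was $I_{i,s}\ge\theta$. Hence

$$X_{i,1}+\dots+X_{i,s}\ \ge\ s\theta-s\,b(s)\ \ge\ s\theta-\sqrt m,$$

where we used $s\ln(m/s)\le m$. Rewards are non-negative and $\theta\le1$, so the arm's $s+1$ pulls yield at least $(s+1)\theta-\sqrt m-1$. This also holds when $s=0$.

Now sum over the arms that were pulled. There are at most $\min\{n,t\}\le\sqrt{nt}$ of them, and $n\sqrt m=\sqrt{nt}$. □

Next we show that every arm has a reasonable chance of a floor close to its mean.

**Lemma 3.2.** *[High floors are not too rare] Let $\epsilon\in(0,1)$ and $\delta=e^{1/(4\epsilon)}/\sqrt m$. For each arm $i$,*

$$\Pr\{W_i\ge\mu_i-\delta\}\ge t^{-\epsilon}.$$

*Proof.* Let $S_s=\sum_{j=1}^s(X_{i,j}-\mu_i)$ and $v_s=(s+1)/(4\epsilon)$. Let $G_s$ be the event that $S_j^2\le v_j$ for all $j\le s$, and put

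$$y_s=\mathbb E\big[(1-S_s^2/v_s)\mathbf 1_{G_s}\big].$$

Then $y_0=1$ and $0\le y_s\le\Pr\{G_s\}$. For $s\ge1$,

$$v_sy_s\ \ge\ \mathbb E\big[(v_s-S_s^2)\mathbf 1_{G_{s-1}}\big]\ \ge\ \mathbb E\big[(v_s-\tfrac14-S_{s-1}^2)\mathbf 1_{G_{s-1}}\big]\ \ge\ (v_s-\tfrac14)\,y_{s-1}.$$

The first step holds because $v_s-S_s^2<0$ on $G_{s-1}\setminus G_s$. The second holds because $S_s-S_{s-1}$ is independent of the past, with mean $0$ and variance at most $1/4$. The third holds because $v_s-\frac14\ge v_{s-1}$. Iterating, and using $1-\epsilon x\ge(1-x)^\epsilon$ on $[0,1]$, we get

$$\Pr\{G_{t-1}\}\ \ge\ \prod_{s=1}^{t-1}\Big(1-\frac{\epsilon}{s+1}\Big)\ \ge\ \prod_{s=1}^{t-1}\Big(\frac{s}{s+1}\Big)^{\epsilon}=t^{-\epsilon}.$$

On $G_{t-1}$, for $1\le s<t$,

$$\frac{S_s^2}{s}\ \le\ \frac1{2\epsilon}\ =\ \ln\frac ms+\ln(s\delta^2)\ \le\ s\,b(s)^2+s\delta^2.$$

Thus $|S_s|/s\le b(s)+\delta$, and so $I_{i,s}=\mu_i+S_s/s+b(s)\ge\mu_i-\delta$. □

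### 3.2 With the quantile fraction unknown

We recall the algorithm.

---

**Algorithm 1** QRM2 (Roy Chaudhuri and Kalyanakrishnan, 2018)

Let $\alpha=0.347$, and begin with no arms. In phase $r=1,2,3,\dots$:

1. Put $t_r=2^r$ and $n_r=\lceil t_r^\alpha\rceil$.
2. Draw further arms from $P_{\mathcal A}$ to bring the sample $\mathcal K_r$ up to $n_r$ arms.
3. Make a fresh run of MOSS$(\mathcal K_r,t_r)$.

---

As in the original analysis, $\mathcal K_r$ consists of $n_r$ independent draws, each of which we treat as an arm of its own. Section 3.3 also covers an implementation that merges repeated draws.

**Theorem 3.3.** *[Quantile-regret of QRM2] For each $\beta\in(0,\alpha)$ there is a constant $C_\beta$ such that, for every problem instance, every $\rho\in(0,1)$ and every $T\ge1$, QRM2 satisfies*

$$\mathbb R_T(\rho)\le C_\beta\big(\rho^{-1/\beta}+T^{(1+\alpha)/2}\big).$$

*In particular, $\mathbb R_T(\rho)\in o\big((\frac1\rho\log\frac1\rho)^{2.89}+T^{0.674}\big)$.*

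*Proof.* Put $\epsilon=\alpha-\beta$. Fix a phase $r$, write $t=t_r$ and $n=n_r$, and take $\delta$ from Lemma 3.2. Let $u\le t$ be the number of the phase's pulls that fall within the horizon. By (2), the phase contributes $L_r=\mathbb E[u\mu_\rho-Y_u]$ to the $\rho$-regret.

Call arm $i$ *reliable* if $W_i\ge\mu_\rho-\delta$. The $n$ sampled arms, together with their reward sequences for this phase, are independent. By (1) and Lemma 3.2, each is reliable with probability at least $\rho t^{-\epsilon}$. The probability that none is reliable is therefore at most $\exp(-n\rho t^{-\epsilon})\le\exp(-\rho t^\beta)$.

If no arm is reliable, we use $u\mu_\rho-Y_u\le t$. Otherwise, Lemma 3.1 with $\theta=\mu_\rho-\delta$ gives $u\mu_\rho-Y_u\le t\delta+2\sqrt{nt}$. Hence

$$L_r\ \le\ t_r\,e^{-\rho t_r^\beta}+\big(e^{1/(4\epsilon)}+2\big)\sqrt{n_rt_r}.$$

It remains to sum over phases. The function $e^{-\rho x^\beta}$ is decreasing, so comparing the $r$-th term with the integral over $[t_r/2,t_r]$ gives

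$$\sum_{r\ge1}t_r\,e^{-\rho t_r^\beta}\ \le\ 2\int_0^\infty e^{-\rho x^\beta}\,dx\ =\ 2\,\Gamma(1+1/\beta)\,\rho^{-1/\beta}. \tag{3}$$

Phase $r$ begins after $t_r-2$ pulls, so only phases with $t_r\le2T$ are reached. Since $n_r\le2t_r^\alpha$, a geometric sum gives

$$\sum_{r:\,t_r\le2T}\sqrt{n_rt_r}\ \le\ \frac{\sqrt2\,(2T)^{(1+\alpha)/2}}{1-2^{-(1+\alpha)/2}}\ \le\ 7\,T^{(1+\alpha)/2}. \tag{4}$$

This proves the first claim. Taking $\beta=0.3465$ yields the bound $O(\rho^{-2.887}+T^{0.6735})$, with an absolute constant. Both exponents are strictly smaller than those in the second claim. The ratio of this bound to $(\frac1\rho\log\frac1\rho)^{2.89}+T^{0.674}$ therefore tends to $0$ as $T\to\infty$, uniformly in $\rho$. □

### 3.3 With small constants, and with the quantile fraction known

The proof is now complete, but at $\beta=0.3465$ its constant contains the factor $e^{500}$. This does not affect the asymptotic statement. For a numerical bound, we can keep Lemma 3.1 and replace Lemma 3.2 with the usual peeling argument (Audibert and Bubeck, 2009), in a compact form.

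We need Hoeffding's maximal inequality. If $\hat\mu_s$ is the average of the first $s$ terms of an i.i.d. sequence in $[0,1]$ with mean $\mu$, then for all real $k,x>0$,

$$\Pr\{\exists s\ge k:\ \mu-\hat\mu_s\ge x\}\le e^{-2kx^2}. \tag{5}$$

Indeed, by Hoeffding's (1963) lemma, $\exp(4xs(\mu-\hat\mu_s)-2sx^2)$ is a non-negative supermartingale starting at $1$. On the event in (5) it reaches $e^{2kx^2}$, and by Ville's inequality it reaches any level $c$ with probability at most $1/c$.

**Lemma 3.4.** *[Regret of MOSS] In MOSS$(\mathcal K,t)$, for every arm $i$ and every $u\le t$, we have $u\mu_i-\mathbb E[Y_u]\le5.1\sqrt{nt}$.*

*Proof.* Let $Z=\max\{\mu_i-W_i,0\}$. Lemma 3.1 holds for every realisation of the rewards, so we may take $\theta=\mu_i-Z$ to get $u\mu_i-Y_u\le tZ+2\sqrt{nt}$. It suffices to show that $\mathbb E[Z]\le3.1/\sqrt m$.

Put $k_j=m2^{-j}$ for $j\ge0$, so that $k_j\,b(k_j)^2=j\ln2$. Given $s\ge1$, let $j$ be the least index with $s\ge k_j/2$. Then $b(s)\ge b(k_j)$: for $j=0$ because $b(m)=0$, and for $j\ge1$ because $s<k_j$ and $b$ is non-increasing.

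Thus $Z>x>0$ implies that, for some $j$ and some $s\ge k_j/2$, the first $s$ rewards of arm $i$ average less than $\mu_i-x-b(k_j)$. By (5),

$$\Pr\{Z>x\}\ \le\ \sum_{j\ge0}e^{-k_j(x+b(k_j))^2}\ \le\ \sum_{j\ge0}2^{-j}e^{-k_jx^2}.$$

Integrating over $x>0$ gives $\mathbb E[Z]\le\frac12\sqrt{\pi/m}\,\sum_{j\ge0}2^{-j/2}<3.1/\sqrt m$. □

The algorithm QRM1 of Roy Chaudhuri and Kalyanakrishnan (2018) receives $\rho$ as input. It is Algorithm 1 with $n_r=\lceil\frac1\rho\max\{1,\ln\sqrt{\rho t_r}\}\rceil$. Part (ii) below recovers their bound for it.

**Proposition 3.5.** *For every problem instance, every $\rho\in(0,1)$ and every $T\ge1$, and whether or not repeated draws are merged:*

*(i) QRM2 satisfies $\mathbb R_T(\rho)\le12\,\rho^{-1/\alpha}+36\,T^{(1+\alpha)/2}$;*

*(ii) QRM1 satisfies $\mathbb R_T(\rho)\in O\big(\sqrt{(T/\rho)\max\{1,\ln(\rho T)\}}\big)$.*

*Proof.* Under either convention, $\mathcal K_r$ has at most $n_r$ arms and includes the first $n_r$ draws. By (1), it lacks an arm of mean at least $\mu_\rho$ with probability at most $e^{-\rho n_r}$. Conditioning on $\mathcal K_r$ and applying Lemma 3.4,

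$$L_r\le t_r\,e^{-\rho n_r}+5.1\sqrt{n_rt_r}.$$

For (i), apply (3) with $\alpha$ in place of $\beta$, together with (4), and note that $\Gamma(1+1/\alpha)\le\Gamma(4)=6$.

For (ii), we have $t_re^{-\rho n_r}\le\sqrt{t_r/\rho}\le\sqrt{n_rt_r}$, so $L_r\le6.1\sqrt{n_rt_r}$. In every phase that is reached, $n_r\le\frac2\rho\max\{1,\ln(\rho T)\}$, and the sum of $\sqrt{t_r}$ over these phases is $O(\sqrt T)$. □

## 4 CONCLUSION

We have proved the quantile-regret guarantee of QRM2 without the minimax theory of its subroutine. Counting collected rewards removes the need to bound how often poor arms are pulled, since an arm that keeps being pulled has already paid out nearly as much as the threshold demands. Sampling many arms removes the need for high-probability confidence bounds, since a success probability of $t^{-\epsilon}$ per good arm is enough. What remains is a variance recursion, one integral and a geometric sum.
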